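# On the Epistemic Limits of Fair Use for Almost Every Group

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier personalized with $k$ binary attributes serves $d=2^k$ groups, and checking that each gains $\epsilon$ in accuracy takes order $k/\epsilon^2$ samples per group. We determine what can be verified with less. We consider fixed binary classifiers, $m$ independent samples per group, and at most $K\le d$ rivals to each group's classifier. This covers both conditions of fair use, rationality and envy-freeness. An audit must pass a model when all but a fraction $\tau$ of the groups reach a target gain, and fail it when a fraction $\alpha$ fall short by $\epsilon$. For $\epsilon\le 1/4$, targets in $[0,\epsilon]$, $1/d\le\alpha\le 1/2$ and $\tau\le\alpha/(2K)$, the number of samples per group needed in the worst case over classifiers and distributions is, up to universal constants,

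$$\max\left\{\frac{A}{\sqrt\epsilon},\ \frac{A^2}{B\epsilon},\ \frac{A^4}{kB^2\epsilon^2}\right\},\qquad A=\ln\frac K\alpha,\quad B=\min\left\{\ln\frac1\tau,\ k\right\}.$$

For fixed $K$ and $\alpha$, with $\tau=0$ and $k\ge\epsilon^{-1/2}$, this is the *fourth root* of what it takes to evaluate a single group. For rationality, with $\tau=0$, target $\epsilon$ and $k\to\infty$, we find the exact threshold $\alpha=\operatorname{sech}^2(m\operatorname{artanh}\sqrt\epsilon)$. With one unrestricted classifier per group, however, order $k/\epsilon^2$ samples per group are needed even to distinguish a model that no group envies from one under which every group is envious. For rivals of VC dimension $v$ and $\tau=0$, we replace $\ln K$ by $v$, up to factors logarithmic in $v$, $k$ and $1/\epsilon$.

## 1 Introduction

A patient who undergoes a biopsy or reveals a diagnosis to a prediction model does so to obtain a better prediction. *Fair use* makes this exchange precise [14, 16]. Each group should do at least as well with its own classifier as with a generic one, and at least as well as with the classifier of any other group.

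Monteiro Paes, Long, Ustun and Calmon [11] showed that even the first condition can be impossible to verify. With 19 binary attributes, the population of the world supplies about 15,000 samples per group, which is too few to confirm a gain of one percent for every group. Their hard instance hides a single harmed group among all the others.

This leaves the main question of an auditor unanswered. When groups are too small to evaluate one at a time, can we still establish that personalization works for nearly everyone? Or could a model fail most of its users and leave no trace in the data?

In this paper, we show that both can happen, and we locate the boundary (Table 1). Throughout, the classifiers are fixed, performance is accuracy, and groups have equal size.

| Audit | Parameters | Samples per group |
|---|---|---|
| Every group benefits | $K=1,\ \alpha=1/d,\ \tau=0$ | $k/\epsilon^2$ |
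| Most groups benefit, with exceptions tolerated | $K=1,\ \alpha=0.05,\ \tau=0.025$ | $\max\{1/\epsilon,\ 1/(k\epsilon^2)\}$ |
| Most groups benefit | $K=1,\ \alpha=0.05,\ \tau=0$ | $\max\{1/\sqrt\epsilon,\ 1/(k^3\epsilon^2)\}$ |
| Most groups benefit and envy no one | $K=d,\ \alpha=0.05,\ \tau=0$ | $k/\epsilon^2$ |

**Table 1:** Four cases of Theorem 1, up to constants, for $\epsilon\le1/4$ and $k\ge5$. A model must fail if a fraction $\alpha$ of the groups fall short of the target by $\epsilon$. It must pass if at most a fraction $\tau$ fall short at all. The first row is the setting of [11].

Our main contributions are:

1. We determine the worst-case number of samples per group for auditing fair use, up to universal constants and jointly in $k,K,\epsilon,\alpha,\tau$. The result holds for $\epsilon\le1/4$, $1/d\le\alpha\le1/2$ and $\tau\le\alpha/(2K)$.

2. For rationality with $\tau=0$ and $k\to\infty$, we compute exactly the largest fraction of groups that can go without benefit undetected. For randomly sampled individuals from equally likely groups, this yields an optimal *total* sample size $\Theta(d^{1-1/j})$ with an explicit $j$, except at a countable set of thresholds $\alpha$.

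3. We show that limiting the model class makes envy-freeness easier to audit. For $\tau=0$, the fourth-root rate extends to every class of VC dimension $v$, up to factors logarithmic in $v$, $k$ and $1/\epsilon$.

**Related Work** Cornelis et al. [4] extend the lower bound of [11] to regression and to explanations, keeping the worst-group criterion. Monteiro Paes et al. [12] relax that criterion through conditional value-at-risk and obtain audits with about $\sqrt d$ samples. Their null hypothesis is that all groups have *equal* performance. Fair use allows gains to vary freely above a threshold, so variation between groups is not evidence against it.

Tian et al. [15] and Vinayak et al. [17] estimate the distribution of the biases of $d$ coins from $m$ tosses each. Their Wasserstein rates, $1/m$ and $1/\sqrt{m\log d}$, correspond to the second row of Table 1, and we claim no novelty for that rate. The third row shows that verification can be quadratically cheaper than estimation.

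One-sided hypotheses in Gaussian noise were studied by Juditsky and Nemirovski [9] and by Blanchard et al. [1]. The lower bound of [1] for the orthant contains a factor $(\log d)^{-3/2}$ that their upper bound lacks. It is the Gaussian counterpart of our factor $k^{-3}$, which we show to be attainable in our setting.

Our methods build on moment matching and on unbiased estimation of polynomials after a screening step [2, 8, 10, 18]. Lemma 1 is a form of the classical extremal property of Chebyshev polynomials. The recursion in Lemma 3 follows an idea that Moran et al. [13] used to compress samples to a size doubly logarithmic in the class. We combine it with the packing and reweighting idea of Chazelle and Welzl [3]. This keeps the output inside the class and makes the number of rounds linear in $v$.

## 2 Measuring Fair Use

In this section, we express both conditions of fair use through a single gain for each group.

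### 2.1 Preliminaries

Each group $\mathbf g\in\{0,1\}^k$ has an unknown distribution $P_{\mathbf g}$ on $\mathcal X\times\{0,1\}$. The risk of $h:\mathcal X\to\{0,1\}$ on that group is $R(h,\mathbf g)=P_{\mathbf g}(h(\mathbf X)\ne Y)$. We are given a generic classifier $h_0$ and a personalized classifier $h_p$, and write $h_{\mathbf g}=h_p(\cdot,\mathbf g)$.

### 2.2 Gains over Rivals

**Definition 1** (Gain). Give each group a nonempty set $\mathcal R_{\mathbf g}$ of at most $K\le d$ classifiers, called its *rivals*. The *gain* of the group is

$$\gamma_{\mathbf g}=\min_{h\in\mathcal R_{\mathbf g}}\gamma_{\mathbf g}(h),\qquad \gamma_{\mathbf g}(h)=R(h,\mathbf g)-R(h_{\mathbf g},\mathbf g).$$

If $\mathcal R_{\mathbf g}=\{h_0\}$, then $\gamma_{\mathbf g}\ge0$ is *rationality*, and $\min_{\mathbf g}\gamma_{\mathbf g}$ is the benefit of personalization of [11]. If we add every $h_{\mathbf g'}$ that differs from $h_{\mathbf g}$, then $\gamma_{\mathbf g}\ge0$ also requires *envy-freeness*.

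### 2.3 Assumptions

Except in Corollary 2, the auditor has $m\ge1$ i.i.d. samples from each group. The samples are independent across groups and independent of the classifiers. We place no restriction on the distributions $P_{\mathbf g}$.

## 3 Testing Fair Use for Almost Every Group

In this section, we define the audit and give matching upper and lower bounds on the data it needs.

### 3.1 Hypothesis Testing Setup

**Definition 2** (Audit). Fix a margin $\epsilon\in(0,1)$, a target $t\in[0,\epsilon]$, and fractions $0\le\tau<\alpha\le1$. We test

$$H_0:\ \gamma_{\mathbf g}\le t-\epsilon\ \text{ for at least }\alpha d\text{ groups},$$

$$H_1:\ \gamma_{\mathbf g}<t\ \text{ for at most }\tau d\text{ groups}.$$

The *probability of error* $P_e$ of a possibly randomized test is the average of its worst-case error probability under $H_0$ and its worst-case error probability under $H_1$.

With $t=\epsilon$, passing the audit certifies that fewer than $\alpha d$ groups go without benefit. Taking also $K=1$, $\alpha=1/d$ and $\tau=0$ gives the test of [11], apart from the boundary case $\gamma_{\mathbf g}=0$. With $t=\tau=0$ and all rivals included, $H_1$ is exactly fair use.

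### 3.2 Limits of Reliable Testing

Let $B=\min\{\ln(1/\tau),k\}$, so that $B=k$ when $\tau=0$. Define

$$\Phi(L)=\max\left\{\frac{L}{\sqrt\epsilon},\ \frac{L^2}{B\epsilon},\ \frac{L^4}{kB^2\epsilon^2}\right\}.$$

When $B=k$, the middle term is a weighted geometric mean of the other two and can be dropped.

**Theorem 1** (Samples per Group). *There are universal constants $c,C>0$ with the following property. Let $k\ge1$, $1\le K\le d$, $\epsilon\le1/4$, $t\in[0,\epsilon]$, $1/d\le\alpha\le1/2$ and $\tau\le\alpha/(2K)$. Put $A=\ln(K/\alpha)$.*

*(a) If $m\ge C\,\Phi(A)$, then for all classifiers and rival sets there is a test with $P_e\le0.1$.*

*(b) If $m\le c\,\Phi(A)$, then there are classifiers for which every test has $P_e\ge0.4$. In this example $h_p$ deploys $K$ distinct classifiers, and the rivals of a group are $h_0$ and the other $K-1$ deployed classifiers.*

**Proof Sketch.** Polynomials in a group's gain have unbiased estimators. A Chebyshev polynomial of degree $m$ can be small on all acceptable gains, yet large at a distance of order $1/m^2$ below them. Averaging its estimator over groups therefore exposes those that fall short. The number of groups limits the variance we can afford, and $\tau$ limits how large the polynomial may become. The lower bound uses the extreme points of the same polynomial to build two populations with matching moments. Appendices B.2 and B.3 give the proof.

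**Corollary 1** (Epistemic Limit for Envy-Freeness). *Let $k\ge6$, $\epsilon\le1/4$ and $m\le ck/\epsilon^2$, for a universal $c>0$. There is a model with one classifier per group for which every test has $P_e\ge0.4$ in distinguishing these two cases:*

- *every group satisfies both conditions of fair use;*
- *every group would gain at least $\epsilon$ by switching to the classifier of some other group.*

**Epistemic Limits.** The two conditions of fair use behave very differently. For rationality, the rate $k/\epsilon^2$ comes from protecting very rare groups. For fixed $\alpha$ and $\tau=0$, the requirement per group instead *falls* as $k^{-3}$ until it reaches $\epsilon^{-1/2}$. For envy-freeness with unrestricted classifiers, the rate $k/\epsilon^2$ persists even when the violation affects everyone.

## 4 Auditing with Very Small Groups

In this section, we take $\tau=0$. We first find the exact limit when groups are plentiful, and then consider restricted model classes.

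### 4.1 An Exact Threshold

Let $\beta_m=\operatorname{sech}^2(m\operatorname{artanh}\sqrt\epsilon)$.

**Theorem 2** (Undetectable Fraction). *Fix $m,K\ge1$ and $\epsilon,\alpha\in(0,1)$. Take $t=\epsilon$ and $\tau=0$, and let $k\to\infty$.*

*(a) If $\alpha>K\beta_m$, then for all classifiers there is a test with $P_e\to0$.*

*(b) If $\alpha<1-(1-\beta_m)^K$, then there are classifiers for which every test has $P_e\ge1/2-o(1)$.*

*For rationality, both thresholds equal $\beta_m$, and (b) holds whenever each $h_{\mathbf g}$ differs from $h_0$.*

**Proof Sketch.** For $K=1$, the polynomial and the two populations used for Theorem 1 attain the same value, so nothing is lost between the bounds. See Appendix B.5.

**Corollary 2** (Fewer Samples than Groups). *In the setting of Theorem 2, suppose instead that the data consist of $n$ independent individuals, each from a uniformly random group. Let $j\ge2$ and let $k$ be large.*

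*(a) If $\alpha>K\beta_j$, then $n=O(d^{1-1/j})$ samples suffice for $P_e\le0.1$.*

*(b) If $\alpha<1-(1-\beta_{j-1})^K$, then $n=\Omega(d^{1-1/j})$ samples are necessary for some classifiers.*

*In particular, rationality has sample complexity $\Theta(d^{1-1/j})$ when $\beta_j<\alpha<\beta_{j-1}$. The constants depend on $j,K,\alpha,\epsilon$.*

**Phase Transition.** At $\epsilon=0.01$ we have $\beta_{21}\approx0.057$ and $\beta_{22}\approx0.047$. Given enough groups, 22 samples per group can certify that more than 95% of them benefit, and 21 cannot. Certifying 99% takes 30 samples. These are limits as $k\to\infty$, and our test may need a number of groups exponential in $m$.

### 4.2 Restricted Model Classes

A logistic regression with one-hot attributes can deploy a different classifier for each group, so Theorem 1 offers no saving when auditing it for envy. Its classifiers nevertheless come from a simple class, and the auditor can exploit this.

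**Theorem 3** (VC Classes). *Let $\epsilon\le1/4$, $t\in[0,\epsilon]$, $1/d\le\alpha\le1/2$ and $\tau=0$. Suppose each $\mathcal R_{\mathbf g}$ has VC dimension at most $v$, where $v\ge1$. Put $\lambda=\ln\ln(16K)$ and*

$$A_v=\ln(1/\alpha)+v\lambda\ln(v\lambda/\epsilon).$$

*For a universal $C$, there is a test with $P_e\le0.1$ whenever*

$$m\ge C\max\left\{\frac{A_v}{\sqrt\epsilon},\ \frac{A_v^4}{k^3\epsilon^2}\right\}.$$

**Proof Sketch.** The auditor may have far too little data to find a rival that a group prefers. It is enough to *guess* one with probability $e^{-O(A_v)}$, because the polynomial amplifies rare successes. We construct such a guess from $O(v\lambda)$ unlabeled samples. See Appendix B.7.

Since $K\le2^k$, we have $\lambda\le\ln(k+4)$. For $v\le k$, Theorem 1(b) with $K=2^v$ gives the same expression as a lower bound, with $v+\ln(1/\alpha)$ in place of $A_v$. Theorem 3 is therefore optimal over classes of VC dimension $v$, up to the logarithmic factors.

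## 5 Concluding Remarks

An auditor can sometimes know that almost every group benefits while being unable to evaluate any one of them. We determined how much data this takes for equally sized groups, and how the answer depends on the margin, the number of rivals and the tolerance for exceptions.

These audits do not identify which groups benefit, and their total sample size remains exponential in $k$. We have not optimized constants or computation, so we claim no new numerical limit for a particular dataset. Unknown and unequal group sizes remain open, as do tolerances above $\alpha/(2K)$ and the necessity of the factor $\ln\ln K$ in Theorem 3.

# Supplementary Material

## A Preliminaries and Notation

We write $T_s$ for the Chebyshev polynomial of degree $s$. The relation $\gtrsim$ hides a positive universal constant. Put

$$\kappa=\min\{m,k\},\qquad \sigma=\min\{m,B\},\qquad I(L)=\frac{\epsilon\sigma\sqrt{m\kappa}}{L^2}.$$

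Since $B\le k$, we have $\sigma^2m\kappa=\min\{m^4,m^2B^2,mkB^2\}$. Hence, for $c\le1\le C$,

$$m\ge C\Phi(L)\ \Rightarrow\ I(L)\ge\sqrt C,\qquad m\le c\Phi(L)\ \Rightarrow\ I(L)\le\sqrt c.\tag{1}$$

We use three standard results.

- **Bernstein's growth bound** [5]. If $p$ has degree at most $r$ and $|p|\le1$ on $[-1,1]$, then $|p(z)|\le(|z|+\sqrt{1+|z|^2})^r\le e^{r|z|}$ for all $z\in\mathbb C$.
- **Haussler's bound** [6]. Let a class have VC dimension at most $v\ge1$, let $Q$ be a distribution, and let $\eta\in(0,1]$. Some subclass of size at most $e(v+1)(2e/\eta)^v\le(30/\eta)^v$ approximates every member to within disagreement probability $\eta$ under $Q$.
- **Hoeffding's inequality** [7]. The average of $n$ independent variables in $[-1,1]$ exceeds its mean by $z$ or more with probability at most $e^{-nz^2/2}$.

## B Proofs

### B.1 A Polynomial and Two Populations

**Lemma 1.** *For an integer $s\ge1$ and $w,\epsilon>0$, let*

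$$Q_{s,w,\epsilon}(\theta)=\frac{1+T_s(1-2\theta/w)}{1+T_s(1+2\epsilon/w)},\qquad \beta=\operatorname{sech}^2\!\big(s\operatorname{arsinh}\sqrt{\epsilon/w}\big).$$

*(a) This polynomial is nonnegative on $(-\infty,w]$, at most $\beta$ on $[0,w]$, at least $1$ on $(-\infty,-\epsilon]$, and at most $6^s$ on $[-w,w]$.*

*(b) There are probability measures $\nu_1$ on $[0,w]$ and $\nu_0$ on $\{-\epsilon\}\cup[0,w]$ that have the same moments up to order $s$ and satisfy $\nu_0(\{-\epsilon\})=\beta$.*

*Proof.* Let $T=T_s(1+2\epsilon/w)=\cosh(2s\operatorname{arsinh}\sqrt{\epsilon/w})$, so that $\beta=2/(1+T)$. Part (a) holds because $|T_s|\le1$ on $[-1,1]$, $T_s$ increases on $[1,\infty)$, and $T_s(3)\le6^s$.

For (b), take the nodes $x_i=w(1-\cos(i\pi/s))/2$ for $0\le i\le s$. Lagrange interpolation gives $p(-\epsilon)=\sum_ic_ip(x_i)$ for every $p$ of degree at most $s$, where

$$c_i=\prod_{l\ne i}\frac{x_l+\epsilon}{x_l-x_i}$$

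has sign $(-1)^i$. Taking $p=1$ gives $\sum_ic_i=1$. Taking $p(\theta)=T_s(1-2\theta/w)$ gives $\sum_i|c_i|=T$. Thus the measures

$$\delta_{-\epsilon}+\sum_{i\text{ odd}}|c_i|\delta_{x_i}\qquad\text{and}\qquad\sum_{i\text{ even}}c_i\delta_{x_i}$$

have the same moments up to order $s$, and each has mass $(1+T)/2$. Normalize them. $\square$

### B.2 Proof of Theorem 1(a)

We first turn a polynomial into a statistic with controlled variance.

**Lemma 2.** *Let $r,b\ge1$ be integers, $w=8/\sqrt b$, $x\in(0,1]$ and $1\le M\le3^r$. Let $q$ be a polynomial of degree at most $r$ such that*

$$0\le q\le M\text{ on }[-1,1],\qquad q\le\eta\text{ on }[0,1],\qquad q\ge0.9\text{ on }[-1,-x].\tag{2}$$

*From $2rb$ i.i.d. variables in $[-1,1]$ with unknown mean $t+wu$, one can compute a statistic $S$ such that:*

- *$\mathbb ES^2\le257^r$ and $-e^{-2r}\le\mathbb ES\le M+e^{-2r}$ for all $u$;*
- *$\mathbb ES\le\eta+2e^{-2r}$ if $u\ge0$;*
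- *$\mathbb ES\ge0.9-2e^{-2r}$ if $u\le-x$.*

*Proof.* Split the variables into one block of size $rb$ and $r$ blocks of size $b$. Subtract $t$ from each block average and divide by $w$. This gives independent variables $Z_0,\dots,Z_r$ with mean $u$ and variance at most $1/64$. Each tail of $Z_0-u$ beyond $z$ has probability at most $e^{-32rz^2}$.

Write $q(z)=\sum_ia_iz^i$. Bernstein's bound and Cauchy's estimate on the unit circle give

$$\sum_i|a_i|\le(r+1)(1+\sqrt2)^rM\le15^r.$$

The variable $U=\sum_ia_iZ_1\cdots Z_i$ therefore satisfies

$$\mathbb EU=q(u),\qquad(\mathbb EU^2)^{1/2}\le(16\max\{1,|u|\})^r.$$

Set $S=1$ if $Z_0<-1/2$, set $S=U$ if $|Z_0|\le1/2$, and set $S=0$ otherwise.

Suppose $|u|\le1$. Then $\mathbb ES^2\le1+256^r$, and

$$\mathbb ES=\Pr(Z_0<-1/2)+\Pr(|Z_0|\le1/2)\,q(u)\in[0,M].$$

If $u\ge0$, the first probability is at most $e^{-8r}$. If $u\le-x$, the two probabilities sum to at least $1-e^{-8r}$. The claims follow from (2).

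Suppose $|u|>1$. Then $|Z_0|\le1/2$ has probability at most $e^{-8ru^2}$. This event contributes at most $(16|u|)^{2r}e^{-8ru^2}\le e^{-2r}$ to each of $\mathbb E|S|$ and $\mathbb ES^2$. Moreover, $\Pr(Z_0<-1/2)$ is at most $e^{-8r}$ when $u>1$, and at least $1-e^{-8r}$ when $u<-1$. The claims follow again. $\square$

A *proposal of strength $\rho$* is a randomized rule that reads some samples of group $\mathbf g$ and returns a rival $\hat h\in\mathcal R_{\mathbf g}$ such that

$$\gamma_{\mathbf g}\le t-\epsilon\quad\Rightarrow\quad\Pr\big(\gamma_{\mathbf g}(\hat h)\le t-\epsilon/2\big)\ge\rho.$$

A uniformly random rival has strength $1/K$ and reads no samples. Theorem 1(a) thus follows from the next result.

**Proposition 1.** *Let $\alpha\le1/2$ and $\epsilon\le1/4$. Suppose every group has a proposal of strength $\rho$ that reads at most $m/2$ samples. Put $L=\ln(1/(\alpha\rho))$. If $\tau\le e^{-L}/2$ and $m\ge C\Phi(L)$ for a large enough universal $C$, then some test has $P_e\le0.1$.*

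*Proof.* We choose universal constants in this order: $C_1$ large, then $c_0$ small, then $C$ large. Note that $L\ge\ln2$.

If $L>c_0k$, then $m\ge Cc_0^4k/\epsilon^2$. By Hoeffding's inequality, with probability at least $0.9$, the empirical gain of each of the at most $4^k$ group–rival pairs has error less than $\epsilon/2$. The test accepts $H_0$ when at least $\alpha d$ groups have an empirical gain below $t-\epsilon/2$. It is correct on this event.

Now let $L\le c_0k$. Since $m\ge CL$, the ratio $\kappa/L$ is as large as we wish. By (1), so is $I=I(L)$. Set

$$r=\lfloor\kappa/20\rfloor,\quad b=\lfloor m/(4r)\rfloor,\quad w=8/\sqrt b,\quad x=\min\{1,\epsilon/(2w)\},\quad \eta=e^{-L}/100.$$

Then $e^{-2r}\le\eta$ and $w\le23\sqrt{r/m}$. Consequently,

$$rx\gtrsim\min\{r,\ IL^2/\sigma\}.\tag{3}$$

**The inner polynomial.** Given an integer $1\le s\le r/2$, let $D$ be the largest odd integer not exceeding $r/(2s)$. Then $D\ge r/(6s)$. Define

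$$\phi(z)=\frac{\int_0^z(T_D(y)/y)^2\,dy}{\int_0^1(T_D(y)/y)^2\,dy}.$$

This is an odd, increasing polynomial of degree $2D-1$ with $\phi(1)=1$. On $[0,1]$ we have $|T_D(y)|=|\sin(D\arcsin y)|\le\min\{1,Dy\}$, so the denominator is at most $2D$. For $0\le y\le1/D$, the integrand is at least $(2D/\pi)^2$. Hence

$$\phi\le-y_0\ \text{ on }[-1,-x],\qquad\text{where }y_0=\tfrac15\min\{1,Dx\}.$$

**The outer polynomial.** We construct $q$ of degree at most $r$ that satisfies (2), with $\tau M\le e^{-L}/2$.

*Case $\sigma\ge C_1L$.* Take $s=\lfloor\sigma/40\rfloor$, $q=Q_{s,1,y_0}\circ\phi$ and $M=6^s\le3^r$. By (3),

$$s^2y_0\gtrsim\min\{s^2,srx\}\gtrsim\min\{\sigma^2,IL^2\}.$$

For large $C_1$ and $I$, this gives $s\sqrt{y_0}\ge10L$. Lemma 1(a) yields $q\le4e^{-s\sqrt{y_0}}\le\eta$ on $[0,1]$, together with the other conditions in (2). Finally, $\tau M\le e^{-B}6^{B/40}\le e^{-L}/2$, because $B\ge C_1L$.

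*Case $\sigma<C_1L$.* Take $s=\lceil2000L\rceil$. When $r/L$ and $I$ are large, we have $s\le r/2$, and (3) gives $Dx\ge1$. Thus $y_0=1/5$. Let

$$q(z)=\Pr\left[\operatorname{Bin}\!\left(s,\tfrac{1-\phi(z)}2\right)\ge0.55s\right],$$

which is a polynomial of degree at most $s$ in $\phi(z)$. Hoeffding's inequality gives $q\le e^{-s/200}\le\eta$ on $[0,1]$ and $q\ge1-\eta$ on $[-1,-x]$. So (2) holds with $M=1$.

**The test.** In each group, draw $\hat h$ from the proposal. On $2rb\le m/2$ unused samples, apply Lemma 2 to the variables

$$\mathbf 1[\hat h(\mathbf X)\ne Y]-\mathbf 1[h_{\mathbf g}(\mathbf X)\ne Y].$$

Given $\hat h$, they are i.i.d. with mean $\gamma_{\mathbf g}(\hat h)$. Let $\bar S$ be the average of the resulting $d$ independent statistics. Lemma 2 gives

$$\mathbb E\bar S\le\tau M+3\eta\le0.53e^{-L}\quad\text{under }H_1,$$

$$\mathbb E\bar S\ge0.9\alpha\rho-2\eta=0.88e^{-L}\quad\text{under }H_0.$$

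Accept $H_1$ when $\bar S<0.7e^{-L}$. By Chebyshev's inequality, each error probability is at most

$$35e^{2L}257^r/d\le35\cdot2^{-k/2}\le0.1.$$

Here we used $r\le k/20$, $L\le c_0k$ and $k\ge(\ln2)/c_0$, with $c_0$ small. $\square$

### B.3 Proof of Theorem 1(b)

The assumptions imply $B\ge1$, $B\ge A/2$, $K\le e^B$ and $e^{-B}\le\max\{\tau,1/d\}$. By (1), we may take $I=I(A)$ as small as we wish.

**The classifiers.** Let $\mathcal X=\{0,1\}^{K+1}$ and $Y=1$. The generic classifier outputs coordinate $0$. Each $h_{\mathbf g}$ outputs one of the coordinates $1,\dots,K$, and each of these is assigned to some group.

Within a group, the coordinates are independent. The group's own coordinate equals $1$ with probability $1/2+t$. Each other coordinate $j$ equals $1$ with probability $1/2-\theta_{\mathbf g,j}$. The gain over rival $j$ is then $t+\theta_{\mathbf g,j}$.

**Two priors.** Put

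$$r=\min\{m,6k\},\quad w=\tfrac17\sqrt{r/m},\quad s=\min\{r,\lceil7B\rceil\},\quad w'=\frac{ws}{8r}.$$

Take $\nu_0,\nu_1,\beta$ from Lemma 1 with parameters $s,w',\epsilon$. Since $s\le8\sigma$ and $r\le6\kappa$,

$$s^2\epsilon/w'=56s\epsilon\sqrt{rm}\le1100IA^2\le(10^{-4}A)^2.\tag{4}$$

Using $\operatorname{sech}^2z\ge e^{-2z}$ for $z\ge0$, we obtain

$$\beta\ge e^{-A/5000}.\tag{5}$$

If $s<m$, then $s\ge6B\ge3A$, and (4) gives $\epsilon\le w'$.

We need the moments to agree up to order $r$. If $s=r$, set $\mu_i=\nu_i$. Otherwise $s=\lceil7B\rceil<m$, and we correct the measures as follows.

Let $p$ have degree at most $r$, with $|p|\le1$ on $[-w,w]$. Bernstein's bound gives $|p|\le e^s$ on the circle of radius $ws/r=8w'$. By Cauchy's estimate, the terms of $p$ of degree above $s$ have total absolute value at most $e^s\sum_{i>s}8^{-i}\le e^{-s}/7$ on $[-w',w']$. Both $\nu_0$ and $\nu_1$ are supported in this interval, so

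$$\left|\int p\,d(\nu_0-\nu_1)\right|\le e^{-s}.$$

By the Hahn–Banach and Riesz theorems, some signed measure $\omega$ on $[-w,w]$, of total variation norm at most $e^{-s}$, has the same moments as $\nu_0-\nu_1$ up to order $r$. Its positive and negative parts have a common mass $z\le e^{-7B}$. Set

$$\mu_0=\frac{\nu_0+\omega^-}{1+z},\qquad\mu_1=\frac{\nu_1+\omega^+}{1+z}.$$

In both cases, $\mu_0$ and $\mu_1$ are probability measures with equal moments up to order $r$. By (5),

$$\mu_0(\{-\epsilon\})\ge0.999\beta\ge\min\{0.99,\,100\alpha/K\},\qquad\mu_1((-\infty,0))\le e^{-7B}.$$

Under prior $i$, draw all $\theta_{\mathbf g,j}$ independently from $\mu_i$.

**The priors satisfy the hypotheses.** Under prior 1, the expected number of groups with $\gamma_{\mathbf g}<t$ is at most $dKe^{-7B}\le0.01\max\{\tau d,1\}$. This number of groups is an integer, so Markov's inequality shows that $H_1$ holds with probability at least $0.99$.

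Under prior 0, the events $\gamma_{\mathbf g}\le t-\epsilon$ are independent, with a common probability

$$p_0\ge\min\{0.99,\,1-e^{-100\alpha}\}\ge\min\{0.99,\,19\alpha\}.$$

If $p_0\ge0.99$, Markov's inequality shows that at least half of them occur with probability at least $0.98$. If $p_0\ge19\alpha$, their expected number is at least $19\alpha d\ge19$. Chebyshev's inequality then shows that at least $\alpha d$ occur with probability at least $0.94$. Thus $H_0$ holds with probability at least $0.94$.

**The data are nearly indistinguishable.** If $r=m$, the two priors give the same law for the data, because the law of $m$ coin tosses depends only on the first $m$ moments of the bias.

Otherwise $r=6k$, and both priors are supported in $[-w,w]$. Encode the $m$ observations of one rival coordinate as signs $\zeta_i$. Their density with respect to fair signs is $\prod_i(1+2\theta\zeta_i)$. By orthogonality of products of signs, the squared $L^2$ distance between the two mixture densities is at most

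$$4\sum_{r<i\le m}\binom mi(4w^2)^i\le4\sum_{i>r}\left(\frac{4e}{49}\right)^i\le\frac43\,4^{-r}.$$

Their total variation distance is therefore at most $2^{-r}$. There are $dK\le4^k$ independent group–rival pairs, so the laws of the full data are within $1/16$.

The two worst-case error probabilities of any test consequently sum to at least $1-1/16-0.01-0.06>0.8$. $\square$

### B.4 Proof of Corollary 1

Use B.3 with $K=d$, $\alpha=1/2$ and $t=\tau=0$. Then $A=\ln(2d)$ and $\Phi(A)\gtrsim k/\epsilon^2$. Also $s=r$, so prior 1 always satisfies fair use.

By (5), $\beta\ge d^{-1/2}$. Each group has $d-1$ rivals that belong to other groups. Under prior 0, the probability that some group prefers none of them by $\epsilon$ is at most $d\exp(-(d-1)/\sqrt d)$. This is below $0.03$ for $k\ge6$. The laws of the data are within $1/16$, which proves the claim. $\square$

### B.5 Proof of Theorem 2

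Apply Lemma 1 with $s=m$ and $w=1-\epsilon$. Since $\operatorname{arsinh}\sqrt{\epsilon/(1-\epsilon)}=\operatorname{artanh}\sqrt\epsilon$, we have $\beta=\beta_m$.

(a) For each rival $h$, let $\theta=\gamma_{\mathbf g}(h)-\epsilon$, which is at most $w$. Each sample gives an unbiased estimate of $\theta$ bounded by $2$. Replace $\theta^i$ in $Q_{m,w,\epsilon}(\theta)$ by the product of the first $i$ estimates, and sum over rivals to obtain $V_{\mathbf g}$. Then

$$\mathbb EV_{\mathbf g}=\sum_{h\in\mathcal R_{\mathbf g}}Q_{m,w,\epsilon}(\gamma_{\mathbf g}(h)-\epsilon),$$

and $|V_{\mathbf g}|$ is bounded independently of $k$. By Lemma 1(a), the average of these means is at most $K\beta_m$ under $H_1$ and at least $\alpha$ under $H_0$. The average of the $V_{\mathbf g}$ has variance $O(1/d)$. Thresholding it at $(K\beta_m+\alpha)/2$ gives $P_e\to0$.

(b) Use the classifiers of B.3. Let the group's own coordinate always equal $1$, and let rival coordinate $j$ equal $1$ with probability $1-\epsilon-\theta_{\mathbf g,j}$. The gain over that rival is $\epsilon+\theta_{\mathbf g,j}$.

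Drawing the $\theta_{\mathbf g,j}$ independently from $\nu_0$ or from $\nu_1$ gives the same law for the data. Under $\nu_1$, the hypothesis $H_1$ always holds. Under $\nu_0$, the fraction of groups with zero gain converges in probability to $1-(1-\beta_m)^K>\alpha$. Hence the two error probabilities sum to at least $1-o(1)$.

For rationality with given classifiers, concentrate $\mathbf X$ on a point where $h_{\mathbf g}\ne h_0$. Let $h_{\mathbf g}$ be correct there with probability $(1+\epsilon+\theta_{\mathbf g})/2$. The gain is $\epsilon+\theta_{\mathbf g}$, and the same argument applies. $\square$

### B.6 Proof of Corollary 2

(a) Let $n=\lceil Cd^{1-1/j}\rceil$. By the classical Poisson limit for the birthday problem, the number of groups observed at least $j$ times converges in law to a Poisson variable with mean $C^j/j!$. For any fixed $N$, a large $C$ thus supplies $N$ such groups with probability at least $0.95$.

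Choose $N$ of them at random. By symmetry they form a uniformly random $N$-subset of all groups. Compute $V_{\mathbf g}$ from $j$ samples of each, as in B.5. The average has mean $d^{-1}\sum_{\mathbf g}\mathbb EV_{\mathbf g}$ and variance $O(1/N)$. For large $N$, thresholding it errs with probability at most $0.05$.

(b) If $n\le d^{1-1/j}/2$, some group is observed $j$ times with probability at most $\binom njd^{1-j}\le1/8$. Outside this event, the priors of B.5(b) with $m=j-1$ give the same law for the data. The two error probabilities therefore sum to at least $7/8-o(1)$. $\square$

### B.7 Proof of Theorem 3

The proposal must return an actual rival, because $H_1$ constrains no other classifier. The next lemma provides one.

**Lemma 3** (Guessing a Rival). *Let $\mathcal R$ contain at most $K$ classifiers and have VC dimension at most $v\ge1$. Let $\epsilon\in(0,1)$ and $J=\lceil4v\ln\ln(16K)\rceil$. There is a randomized rule that reads at most $J$ unlabeled samples and returns $\hat h\in\mathcal R$, such that for every distribution $P$ on $\mathcal X$ and every $h^*\in\mathcal R$,*

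$$\Pr\big[P(\hat h\ne h^*)\le\epsilon/2\big]\ge\left(\frac{\epsilon}{240J}\right)^{2J}.$$

*Proof.* Identify points on which every member of $\mathcal R$ takes the same value, so that the domain is finite. Put $\xi=\epsilon/(8J)$ and $N_0=(30/\xi)^{4v}$. The rule maintains a list $\mathcal L\subseteq\mathcal R$, starting from $\mathcal R$.

**Two ways to shorten the list.** Suppose $N=|\mathcal L|>N_0$, and set $\eta=N^{-1/(2v)}$. For every distribution $Q$ on the domain, Haussler's bound gives a map $\pi:\mathcal L\to\mathcal L$ whose image has at most $30^v\sqrt N$ elements and which satisfies $Q(\pi(h)\ne h)\le\eta$ for all $h$.

By the minimax theorem for finite games, there is a *random* map $\pi$ with the same bound on its image such that

$$\frac1N\sum_{h\in\mathcal L}\Pr_\pi[\pi(h)(x)\ne h(x)]\le\eta\qquad\text{for every }x.$$

Its distribution depends only on $\mathcal L$. Define

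$$E_x=\{h\in\mathcal L:\ \Pr_\pi[\pi(h)(x)\ne h(x)]>\xi\}.$$

Then $|E_x|\le\eta N/\xi$. Since $N>N_0$, both $E_x$ and the image of $\pi$ have at most $N^{1-1/(4v)}$ elements.

**The rule.** While $|\mathcal L|>N_0$, toss a fair coin. On heads, read a fresh sample $x$ and replace $\mathcal L$ by $E_x$. On tails, draw $\pi$ and replace $\mathcal L$ by its image. At the end, return a uniformly random member of $\mathcal L$, or any member of $\mathcal R$ if the list is empty.

Each round multiplies $\ln|\mathcal L|$ by at most $1-1/(4v)$. Since $e^{-J/(4v)}\ln K<1$, there are at most $J$ rounds.

**The probability of success.** We follow a target $h\in\mathcal L$, starting from $h^*$. In each round there are two cases.

- If $P\{x:h\in E_x\}\ge\xi$, then with probability at least $\xi/2$ the coin shows heads and $h$ stays in the list.
- Otherwise $\mathbb E_\pi P(\pi(h)\ne h)\le2\xi$. By Markov's inequality, with probability at least $1/4$ the coin shows tails and $P(\pi(h)\ne h)\le4\xi$. We then take $\pi(h)$ as the new target.

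With probability at least $(\xi/2)^J$, the final list thus contains a classifier within $4\xi J=\epsilon/2$ of $h^*$. The rule returns it with probability at least $1/N_0\ge(\xi/30)^J$, since $J\ge4v$. The product is at least $(\xi/30)^{2J}$. $\square$

To prove Theorem 3, apply Lemma 3 to $\mathcal R_{\mathbf g}$, with $h^*$ a rival that attains $\gamma_{\mathbf g}$. We have

$$|\gamma_{\mathbf g}(\hat h)-\gamma_{\mathbf g}(h^*)|\le P_{\mathbf g}(\hat h\ne h^*),$$

so the rule is a proposal of strength $\rho=(\epsilon/(240J))^{2J}$. The quantity $L=\ln(1/(\alpha\rho))$ satisfies $J\le L=O(A_v)$. For a large enough constant in Theorem 3, the proposal reads at most $m/2$ samples and $m$ meets the requirement of Proposition 1 with $\tau=0$. That proposition gives the test. $\square$
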